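# Adaptive Hilbert Curve Projection Distance: When Median Sorting Attains the Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting two samples along a Hilbert curve and matching them by rank gives a transport plan in $O(n\log n)$ time. With a fixed curve and a bounded density, the statistical error is at least of order $n^{-1/(2d)}$. We analyze the *adaptive* curve, which cuts each cell at a sample median and whose theory was left open by Li, Meng, Xu and Yu.

For every positive continuous density on $[0,1]^d$ with $d\ge3$, the adaptive distance between the empirical and the population measure has the optimal Wasserstein order $n^{-1/d}$, for every $L_p$ cost with $p<\infty$. In the plane it is $O(\sqrt{\log n/n})$ for positive Dini continuous densities. Between two positive continuous densities, the squared $L_2$ distance is estimated with error $O(n^{-2/d})$ when $d\ge5$, and it obeys a central limit theorem when $d\le3$. For the $L_1$ cost and $d\ge3$, two samples from any finite mixture of nondegenerate Gaussians are matched at cost $n^{-1/d}$, up to logarithms.

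Some regularity is necessary. Over all distributions on the cube with atomless marginals, the worst expected $p$-th power of the distance has exact order $n^{-1/(2d)}$. For every $\delta>0$, a density bounded above and away from zero can force an error of $n^{-1/(2d)-\delta}$.

## 1 Introduction

The Wasserstein distance compares two distributions and also couples them, but it is expensive to compute. On the line, sorting solves the problem. The Hilbert curve projection (HCP) distance of Li, Meng, Xu and Yu [1] carries this idea to $\mathbb R^d$. It orders each distribution along a Hilbert curve, couples equal ranks, and measures the cost in the original space.

This speed has a statistical price. For $p\le d$, the rate proved in [1] is $n^{-1/(2d)}$, and Remark 1 below shows that a fixed curve cannot do better on bounded densities. For regular densities and $d\ge3$, the Wasserstein rate is $n^{-1/d}$. A fixed curve thus needs about $n^2$ points to reach the accuracy that optimal transport reaches with $n$.

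The adaptive Hilbert curve cuts each cell at the median of the data instead of at its midpoint. It is reported in [1] to work well in practice, and its analysis is listed there as future work. The difficulty is that the partition is random, and an error in one cut changes the data seen by every later cut.

We study the resulting adaptive HCP (AHCP) distance, with every empirical cut computed from the sample alone. The table lists the main results on its error. All distributions are on $[0,1]^d$, except in the third row, which compares two samples in $\mathbb R^d$.

| Distribution | Range | Error |
|---|---|---|
| Positive continuous density | $d\ge3$, $p<\infty$ | exact order $n^{-1/d}$ |
| Positive Dini continuous density | $d=2$, $p<\infty$ | $O(\sqrt{\log n/n})$ |
| Finite mixture of nondegenerate Gaussians | $d\ge3$, $p=1$ | $O(n^{-1/d}\log^{5/2}n)$ |
| Worst case with atomless marginals | $d\ge2$, $p<\infty$ | exact order $n^{-1/(2dp)}$ in $p$-th mean |
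| A density bounded above and away from zero, depending on $\delta>0$ | $d\ge2$, $p=1$ | at least $n^{-1/(2d)-\delta}$ with probability $\ge 1/2$ |

For positive continuous densities with $d\ge3$, two independent median sorts therefore match two samples within a constant factor of the optimal expected cost. The algorithm needs no knowledge of the density.

Three growth factors explain the table. During one round of $d$ cuts, the relative sampling noise in a cell grows by $2^{d/2}$. An error inherited from earlier cuts grows by about $2$ if the distribution on the cell is nearly a product, and by at most $2^d$ in general. When $d\ge3$ and the cells are nearly products, fresh noise dominates and the Wasserstein rate follows. In our lower bounds, the error of the first cut travels along the Hilbert curve itself, and its growth factor equals or approaches $2^d$.

## 2 Related Work and Preliminaries

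### 2.1 Wasserstein distance and HCP distance

Throughout, $d\ge2$ and $1\le p<\infty$, and $\mu_n$ is the empirical measure of $n$ independent points with law $\mu$. We write $\mathrm W_p^p(\mu,\nu)$ for the least value of $\mathbb E\|X-Y\|_p^p$ over couplings of $\mu$ and $\nu$.

If $\mu$ has a bounded density, a volume argument gives $\mathrm W_p(\mu_n,\mu)\ge cn^{-1/d}$; see Dudley [2]. For the uniform law on the square, the order is $\sqrt{\log n/n}$, by Ajtai, Komlós and Tusnády [3]. Chizat et al. [4] bound the error of the plug-in estimator of $\mathrm W_2^2$ on bounded sets by $n^{-1/2}$, $n^{-1/2}\log n$ and $n^{-2/d}$ for $d<4$, $d=4$ and $d>4$, respectively.

Hilbert sorting was used as a transport surrogate by Bernton et al. [5]. The population metric is due to [1], where the rate is proved for a modified empirical distance whose curve is fixed by the population.

**Remark 1.** For a curve fixed in advance, the empirical point of rank $t$ is the population point of rank $U_{(\lceil nt\rceil)}$, a uniform order statistic. For $t\in[1/4,3/4]$, this statistic has density $O(\sqrt n)$. If $\mu$ has a bounded density, the two points of rank $t$ are therefore within distance $x$ with probability $O(\sqrt n\,x^d)$. The expected error is at least $cn^{-1/(2d)}$.

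### 2.2 Other recursive matchings

Recursive bisection underlies the upper bound of [3] for uniform points. Its median version is attributed to Ajtai and studied numerically in [6]. García Trillos and Slepčev [7] use dyadic decompositions to bound the *optimal* transport distance for densities bounded above and below. Theorem 6 shows that median sorting does not attain the optimal rate on that whole class.

Median Hilbert sorting is implemented in CGAL [8]. Nurbekyan, Iannantuono and Oberman [9] construct the corresponding maps for $k$-d trees, observe nearly optimal costs, and leave the approximation error open. Zhang, Wang and Zhang [10] study the same scheme under the name recursive rank matching. To our knowledge, sharp rates for general densities with fully empirical cuts were not known.

We use three classical ideas: Tukey's statistically equivalent blocks [11], the count of $k$-d cells met by an axis-parallel flat [12], and the cancellation across scales in the plane [3].

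## 3 The Adaptive HCP Distance

### 3.1 Hilbert curve as a sequence of cuts

For a binary word $w$ of length $|w|$, let $I_w\subset[0,1]$ be its dyadic interval. Let $t|k$ denote the first $k$ binary digits of $t$. The standard Gray-code Hilbert curve $H$ [13] has two properties.

- **(H1)** Each $H(I_w)$ is a box, and $H(I_{w0})$ and $H(I_{w1})$ are its halves along an axis $i(w)$. On every branch, each axis is used exactly once at the depths $jd,\dots,jd+d-1$. We call these depths *round* $j$.
- **(H2)** At each depth $jd$, consecutive cubes share a facet.

### 3.2 Adaptive Hilbert curve projection distance

Let $\mu$ be a probability measure supported in a closed box $B_\emptyset$, and put $\mu_\emptyset=\mu$. Given $(B_w,\mu_w)$, cut $B_w$ at the smallest median of coordinate $i(w)$ under $\mu_w$. Share any mass on the cut proportionally, so that each half receives mass $2^{-|w|-1}$. Label the halves $w0$ and $w1$ in the order in which $H$ visits the corresponding halves of $H(I_w)$.

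**Definition 1.** Let $Q_\mu(t)$ be the point common to the boxes $B_{t|k}$, $k\ge0$. The AHCP distance is
$$\mathrm{AHCP}_p(\mu,\nu)=\Bigl(\int_0^1\|Q_\mu(t)-Q_\nu(t)\|_p^p\,dt\Bigr)^{1/p}.$$

**Proposition 1.** *The point $Q_\mu(t)$ is well defined for almost every $t$ and does not depend on $B_\emptyset$. The map $Q_\mu$ sends Lebesgue measure on $I_w$ to $\mu_w$. On boundedly supported probability measures, $\mathrm{AHCP}_p$ is a metric and $\mathrm W_p\le\mathrm{AHCP}_p$.*

### 3.3 Numerical implementation

Suppose that $n$ is a power of two and that no two points of a sample share a coordinate value. Then Definition 1 is the following procedure.

**Algorithm 1.**
1. Split each sample into equal halves along the axis $i(\emptyset)$, and recurse with the axes and orders given by $H$.
2. Let $x_{(1)},\dots,x_{(n)}$ and $y_{(1)},\dots,y_{(n)}$ be the resulting lists.
3. Return $\bigl(n^{-1}\sum_k\|x_{(k)}-y_{(k)}\|_p^p\bigr)^{1/p}$.

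**Computational cost.** With linear-time median selection, this takes $O(n\log n+nd)$ operations. For other $n$, a median point is shared between the two halves. The theorems cover these sample sizes too.

## 4 Statistical Convergence of the Empirical AHCP Distance

### 4.1 Positive continuous densities

**Theorem 1.** *Let $\mu$ have a continuous, strictly positive density $f$ on $[0,1]^d$, and let $n\ge2$.*

*(a) If $d\ge3$, then $\bigl(\mathbb E\,\mathrm{AHCP}_p^p(\mu_n,\mu)\bigr)^{1/p}\le Cn^{-1/d}$.*

*(b) If $d=2$ and the modulus of continuity $\omega$ of $f$ satisfies $\int_0^1\omega(s)\,ds/s<\infty$, then $\bigl(\mathbb E\,\mathrm{AHCP}_p^p(\mu_n,\mu)\bigr)^{1/p}\le C\sqrt{\log n/n}$.*

*The constants depend on $d$, $p$ and $f$.*

Since $\mathrm W_p\le\mathrm{AHCP}_p$, part (a) is sharp for every such $f$, and part (b) is sharp for the uniform law. The triangle inequality gives the corresponding bounds for two samples, with $n$ the smaller sample size.

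The squared distance between two populations is estimated faster, with the same bounds as those of [4] for $\mathrm W_2^2$.

**Theorem 2.** *Let $\mu$ and $\nu$ have continuous, strictly positive densities on $[0,1]^d$. For independent samples, put $Z_n=\mathrm{AHCP}_2^2(\mu_n,\nu_n)-\mathrm{AHCP}_2^2(\mu,\nu)$. Then*
$$\mathbb E|Z_n|=\begin{cases}O(n^{-1/2}),&d=2,3,\\ O(n^{-1/2}\log n),&d=4,\\ O(n^{-2/d}),&d\ge5.\end{cases}$$
*For $d=2,3$, the sequence $\sqrt n\,Z_n$ converges in law to a centered normal distribution, possibly degenerate.*

### 4.2 Vanishing densities and unbounded supports

Let $\mathcal A$ be the set of probability measures on $[0,1]^d$ whose one-dimensional marginals have no atoms. For the $L_1$ cost, it suffices that the coordinates be nearly independent on boxes with at most one long side.

**Theorem 3.** *For $d\ge3$ there is $\varepsilon_d>0$ with the following property. Let $\mu\in\mathcal A$ and $0<\kappa\le1$. Suppose that for every box $B\subset[0,1]^d$ whose side lengths satisfy $\ell^i\ell^l\le\kappa$ for all $i\ne l$, there is a finite product measure $\pi$ on $B$ with*
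$$(1-\varepsilon_d)\pi\le\mu|_B\le(1+\varepsilon_d)\pi.$$
*Then $\mathbb E\,\mathrm{AHCP}_1(\mu_n,\mu)\le C_d\,\kappa^{-1}n^{-1/d}$.*

**Corollary 3.1.** *Let $d\ge3$ and $V\in C^2$.*

*(a) Let $d\mu=e^{-V}d(\lambda_1\otimes\dots\otimes\lambda_d)$ on $[0,1]^d$, with finite atomless $\lambda_i$ and $|\partial_i\partial_lV|\le L$ for $i\ne l$. Then $\mathbb E\,\mathrm{AHCP}_1(\mu_n,\mu)\le C_d(1+L)n^{-1/d}$.*

*(b) Let $\mu$ have density $e^{-V}$ on $\mathbb R^d$. Suppose that $\partial_i\partial_lV=O(1+|x|^a)$ for $i\ne l$ and that $\int e^{c|x|^b}d\mu<\infty$, where $a\ge0$ and $b,c>0$. Then two independent samples satisfy*
$$\mathbb E\,\mathrm{AHCP}_1(\mu_n,\mu_n')=O\bigl(n^{-1/d}(\log n)^{(3+a)/b}\bigr).$$

Part (b) covers nondegenerate Gaussians with $(a,b)=(0,2)$, and their finite mixtures with $(a,b)=(2,2)$.

If a small fraction of the mass may be ignored, continuity almost everywhere is enough. This covers, for example, uniform laws on convex bodies.

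**Theorem 4.** *Let $d\ge3$, and let $\mu$ have a density on $[0,1]^d$ that is continuous at $\mu$-almost every point. For every $\delta>0$ there is $A<\infty$ such that, for all large $n$,*
$$\mathbb E\,\mathrm{Leb}\{t:|Q_{\mu_n}(t)-Q_\mu(t)|>An^{-1/d}\}\le\delta.$$

### 4.3 The worst case

**Theorem 5.** *For $d\ge2$, $1\le p<\infty$ and all large $n$,*
$$c_{d,p}\,n^{-1/(2d)}\le\sup_{\mu\in\mathcal A}\mathbb E\,\mathrm{AHCP}_p^p(\mu_n,\mu)\le C_d\,n^{-1/(2d)}.$$

Thus the adaptive distance is consistent, uniformly over $\mathcal A$. For $p>1$, its worst-case rate $n^{-1/(2dp)}$ is slower than the fixed-curve bound of [1].

The extremal measure in Theorem 5 is singular and depends on $n$. For $p=1$, almost the same loss occurs for one fixed density.

**Theorem 6.** *For every $d\ge2$ and $\delta>0$ there are $\eta>0$ and a probability density $f$ on $[0,1]^d$, continuous almost everywhere and with $\eta\le f\le2$, whose law $\mu$ satisfies*
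$$\mathbb P\bigl(\mathrm{AHCP}_1(\mu_n,\mu)\ge n^{-1/(2d)-\delta}\bigr)\ge\tfrac12\quad\text{for all large }n.$$

Hence continuity in Theorem 1 cannot be replaced by upper and lower bounds on the density. The exceptional mass in Theorem 4 cannot be removed either.

### 4.4 Other splitting orders

All our upper bounds, and the central limit theorem, use only the rule in (H1) that each round cuts each axis once. They therefore hold for the cyclic $k$-d tree matching of [9]. The lower bounds in Theorems 5 and 6 also use (H2).

**All proofs are in the Appendix.**

## 5 Conclusion

For positive continuous densities on a cube in dimension $d\ge3$, cutting at medians doubles the convergence exponent of Hilbert sorting and reaches the Wasserstein rate. For rough densities, almost all of this gain can be lost.

**Limitations and future work.** We have not optimized the dependence of the constants on $d$. We do not know whether the Dini condition is necessary in the plane. For uniform laws on general convex bodies, Theorem 4 controls most of the mass but not the full expected cost. The worst-case exponent of the cyclic $k$-d order also remains open.

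## Appendix: The Proofs of Theorems and Corollaries

### A.1 Preliminaries

Unless stated otherwise, $\mu\in\mathcal A$ and the root box is $[0,1]^d$. Write $B_w$ for the cells of $\mu$, and $\hat B_w,\hat\mu_w$ for the cells and measures of $\mu_n$. Boundaries of boxes are $\mu$-null, so $\mu_w=\mu|_{B_w}$.

For fixed $t$, put $B_{(j)}=B_{t|jd}$ and $\hat B_{(j)}=\hat B_{t|jd}$, with side lengths $\ell^i_j$ and $\hat\ell^i_j$. The *hull* of two boxes is the smallest box containing both. The *double* of a box is its concentric dilation by $2$. We write $|B|$ for Lebesgue measure and $\|\cdot\|_{L^q}$ for the norm over the sample. In upper bounds we may assume that $n$ is large.

**Lemma 1.** *Fix the sample and let $t$ be uniform. Then $2^j\ell_j^i$, $2^j\hat\ell^i_j$ and, for $i\ne l$, $4^j(\ell^i_j+\hat\ell^i_j)(\ell^l_j+\hat\ell^l_j)$ are martingales in $j$.*

*Proof.* A cut along axis $i$ replaces the $i$-th side by two lengths whose average is half of it. It leaves the other sides unchanged. Each round has exactly one cut along each axis. ∎

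*Proof of Proposition 1.* The argument of Lemma 1 applies to any boundedly supported measure. The average diameter of the nested boxes tends to zero, so they shrink to a point for almost every $t$.

For every descendant $v$ of $w$, both $\mu_v$ and the image of Lebesgue measure on $I_v$ have mass $2^{-|v|}$ and lie in $B_v$. Letting $|v|\to\infty$ identifies the image of $I_w$ with $\mu_w$. The measures $\mu_w$ do not depend on the root box, and their barycenters determine $Q_\mu$.

Thus $(Q_\mu,Q_\nu)$ is a coupling, and $\mu\mapsto Q_\mu$ is an injection into $L^p$. ∎

Let $\frac12+\zeta_w$ be the fraction of $\mu(\hat B_w)$ that lies below the empirical cut. Set $\zeta_w=0$ if $\mu(\hat B_w)=0$. Define
$$n_k=n2^{-k},\qquad D_k=\max_{|w|=k}|\mu(\hat B_w)-2^{-k}|,\qquad S=\sum_{1\le k\le\log_2n}D_k.$$
Let $\mathcal G_w$ be generated by the cuts leading to $\hat B_w$, together with the indices and positions of the sample points outside its interior. These $\sigma$-fields increase along each branch.

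**Lemma 2.** *Let $|w|=k\le\log_2n$ and $q\ge1$. The following hold with constants depending only on $d$ and $q$.*

*(a) $|\mathbb E[\zeta_w\mid\mathcal G_w]|\le C/n_k$ and $\mathbb E[|\zeta_w|^q\mid\mathcal G_w]\le Cn_k^{-q/2}$.*

*(b) If $\mu(\hat B_w)>0$, the distance between the barycenters of $\hat\mu_w$ and $\mu|_{\hat B_w}$ has conditional $L^q$ norm at most $C\operatorname{diam}(\hat B_w)\,n_k^{-1/2}$.*

*(c) $\|D_k\|_{L^q}\le C2^{-k/4}n^{-1/2}$, and hence $\|S\|_{L^q}\le Cn^{-1/2}$.*

*Proof.* Almost surely, each face of $\hat B_w$ contains at most one sample point. The number $N$ of interior points therefore lies in $[n_k-2d,n_k]$.

Moving these points within the interior keeps them strictly on the same side of every earlier cut on the branch. It changes none of those cuts, which are coordinates of the other sample points. Hence, given $\mathcal G_w$, the interior points are independent with law $\mu(\cdot\mid\hat B_w)$.

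Parts (a) and (b) are trivial when $n_k$ is bounded. Otherwise, $N/2+O(d)$ interior points lie below the next cut. So $\frac12+\zeta_w$ lies between two uniform order statistics of ranks $N/2\pm O(d)$. These have means $\frac12+O(1/N)$ and $q$-th absolute central moments $O(N^{-q/2})$, which proves (a).

Part (b) is the moment bound for an average of bounded independent vectors. The boundary points contribute $O(\operatorname{diam}(\hat B_w)/n_k)$.

For (c), put $Y_k=2^k\mu(\hat B_{t|k})$. Then $Y_{k+1}=Y_k(1\pm2\zeta_{t|k})$, so
$$\|Y_{k+1}-Y_k\|_{L^q}\le Cn_k^{-1/2}\|Y_k\|_{L^q}.$$
Since $\sum_{k\le\log_2n}n_k^{-1/2}\le4$, the norms $\|Y_k\|_{L^q}$ are bounded, and $\|Y_k-1\|_{L^q}\le Cn_k^{-1/2}$. For $q\ge4$, taking the maximum over $2^k$ words costs a factor of at most $2^{k/4}$. Smaller $q$ follow by Jensen's inequality. ∎

The next lemma says that the mass missed by a single cell is never amplified.

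**Lemma 3.** *For $|w|\le\log_2n$, we have $\mu(B_w\setminus\hat B_w)\le S$ and $\mu(B_w\triangle\hat B_w)\le3S$.*

*Proof.* Let $|w|=k$ and $E=B_w\setminus\hat B_w$. Write $B_\pm$ and $\hat B_\pm$ for the upper and lower children. By symmetry, suppose that the empirical cut is at or above the population cut. Put $F=B_+\cap\hat B_-$. Up to null sets,
$$B_-\setminus\hat B_-=E\cap B_-,\qquad B_+\setminus\hat B_+\subset(E\cap B_+)\cup F.$$
The box $\hat B_-$ contains the essentially disjoint sets $F$ and $B_-\setminus E$. Thus $\mu(F)\le D_{k+1}+\mu(E\cap B_-)$.

Each child therefore misses mass at most $\mu(E)+D_{k+1}$, and the first claim follows by induction. The second follows from $|\mu(\hat B_w)-\mu(B_w)|\le S$. ∎

For a box $B$ with sides $\ell^i>0$ and another box $\hat B$, let $r(B,\hat B)$ be the largest relative displacement of a face. Here a displacement along axis $i$ is divided by $\ell^i$. Then
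$$|B\triangle\hat B|\le\tfrac12|B|\quad\Longrightarrow\quad r(B,\hat B)\le2|B\triangle\hat B|/|B|.\tag{1}$$
Indeed, moving a face inward by $x\ell^i$ removes volume $\min(x,1)|B|$. Moving it outward by $x\ell^i$ adds at least $x|B\cap\hat B|$.

Call $\mu$ *$\varepsilon$-flat* on a set if its density there lies between $(1-\varepsilon)c$ and $(1+\varepsilon)c$ for some $c>0$. Put
$$\beta=\tfrac52,\qquad r_j=r(B_{(j)},\hat B_{(j)}),\qquad z_j=\sum_{jd\le k<(j+1)d}|\zeta_{t|k}|,\qquad R_j=C_0\sum_{l<j}\beta^{j-1-l}z_l.$$

**Lemma 4.** *There are constants $\varepsilon_d,C_0>0$, depending only on $d$, with the following properties.*

*(a) Suppose that $\mu$ is $\varepsilon$-flat on the hull of $B_w$ and $\hat B_w$, where $\varepsilon\le\varepsilon_d$, and that $r=r(B_w,\hat B_w)\le1/4$. Let $[a,b]$ and $[\hat a,\hat b]$ be their sides along $i(w)$, with lengths $\ell,\hat\ell$ and cuts $y,\hat y$. Then $|y-\frac{a+b}2|\le\varepsilon\ell$ and*
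$$\Bigl|\hat y-y-\tfrac12\bigl[(\hat a-a)+(\hat b-b)\bigr]-\hat\ell\zeta_w\Bigr|\le C\varepsilon(r+|\zeta_w|)\ell.\tag{2}$$

*(b) Suppose that $\mu$ is $\varepsilon_d$-flat on the hull of $B_{(T)}$ and $\hat B_{(T)}$. Then, for $j\ge T$,*
$$r_j\le\beta^{j-T}r_T+R_j\quad\text{whenever the right side is at most }1/4.\tag{3}$$

*Proof.* (a) Rescale so that $B_w$ is the unit cube and the density is $1+g$ with $|g|\le\varepsilon$. Put $i=i(w)$. For a box $A$, let $\vartheta$ be the fraction of its volume in $\{x_i\le s\}$. The corresponding fraction of its mass is $\vartheta+\Psi(A,s)$, where
$$\Psi(A,s)=\frac{\int_Ag\,(1_{\{x_i\le s\}}-\vartheta)\,dx}{\int_A(1+g)\,dx}.$$
We have $|\Psi|\le\varepsilon$. Along the linear interpolation from $(B_w,y)$ to $(\hat B_w,\hat y)$, all sides stay in $[1/2,3/2]$. So $\Psi$ is $C\varepsilon$-Lipschitz there in $s$ and in the face positions. Finally,
$$y=a+\ell\bigl(\tfrac12-\Psi(B_w,y)\bigr),\qquad\hat y=\hat a+\hat\ell\bigl(\tfrac12+\zeta_w-\Psi(\hat B_w,\hat y)\bigr).$$
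Subtracting bounds the left side of (2) by $C\varepsilon(r+|\hat y-y|)$. For small $\varepsilon_d$, this gives $|\hat y-y|\le C(r+|\zeta_w|)$ and then (2).

(b) The hulls are nested, so flatness persists. Suppose that $\bar r=\beta r_j+C_0z_j\le1/4$. We show that all relative displacements stay below $\bar r$ during round $j$.

An axis has relative displacement at most $r_j$ until it is cut. By (a), after the cut this displacement is at most $2r_j+C\varepsilon_d\bar r+Cz_j$. This is at most $\bar r$ if $C\varepsilon_d\le1/5$ and $C_0\ge5C/4$. Thus $r_{j+1}\le\bar r$, and (3) follows by induction. ∎

Lemma 4 is deterministic. It uses only that each population cut halves the mass and that each empirical cut leaves the fraction $\frac12+\zeta_w$ below it.

Put $\sigma_j=\max(\beta,2^{d/2})^jn^{-1/2}$, and let $J$ be the largest $j$ with $\sigma_j\le1$. Then $2^{Jd}\le n$. Lemma 2 and a geometric sum give
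$$\|\beta^jS+R_j\|_{L^q}\le C\sigma_j\qquad(j\le J).\tag{4}$$
Let $\gamma=\log2/\log\beta$, so that $\gamma>3/4$. For $d\ge3$ we have $\beta<2^{d/2}$ and $2^{-J}\asymp n^{-1/d}$. For $d=2$ we have $2^{-J}\asymp n^{-\gamma/2}$.

### A.2 The proofs related to the Wasserstein rate

Let $E_j$ denote averaging over the intervals $I_w$ with $|w|=jd$.

**Lemma 5.** *Let $\mu$ have a positive continuous density $f$ on the cube, and put $h=Q_{\mu_n}-Q_\mu$. Then $M(t)=\sup_j2^j\operatorname{diam}B_{(j)}$ belongs to $L^q(dt)$ for every $q<\infty$. Moreover, for almost every $t$ and all $j\le J$,*
$$\|h(t)\|_{L^p}\le CM(t)2^{-J},\qquad\|E_jh(t)\|_{L^p}\le CM(t)2^{-j}\sigma_j.\tag{5}$$

*Proof. Shapes of the cells.* Since $f$ is bounded above and below, each child keeps a fixed fraction of the side that is cut. So the diameters decay geometrically, uniformly in $t$.

Fix $q\ge2$. Choose a depth at which $\max f/\min f\le1+1/q$ on every cell, and work below one such cell $A$. The quantity $v=2^{|w|}|B_w|\max_Af$ is a martingale in the depth, with values in $[1,1+1/q]$.

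On this interval put $g(v)=2q^{-2}-(v-1)^2$, which lies in $[q^{-2},2q^{-2}]$. Both $g$ and $v^qg$ are concave, since
$$(v^qg)''=q(q-1)v^{q-2}g-4qv^{q-1}(v-1)-2v^q\le0.$$
Let $x$ be the $i$-th side of $B_w$, multiplied by $2$ for each earlier cut along axis $i$. A cut along $i$ leaves $x/v$ unchanged, and any other cut leaves $x$ unchanged. By Jensen's inequality, $x^qg(v)$ is a supermartingale. The martingale $x$ is therefore bounded in $L^q(dt)$, and Doob's maximal inequality gives $M\in L^q(dt)$.

*Errors.* Choose $j_0$ such that $\mu$ is $\varepsilon_d$-flat on the double of every cell of depth $j_0d$, intersected with the cube. Up to this depth, all sides are bounded below. Lemma 3 and (1) then give $r(B_w,\hat B_w)\le CS$; when $S$ is not small this holds trivially.

Put $\bar r_j=C\beta^jS+R_j$, and let $\tau$ be the first $j$ with $\bar r_j>1/4$. By (3), $r_j\le\bar r_j$ for $j<\tau$. For these $j$, the box $\hat B_{(j)}$ lies in the double of $B_{(j)}$. Hence
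$$|h(t)|\le4M(t)2^{-\min(\tau,J)},\qquad|E_jh(t)|\le4M(t)2^{-\tau}\quad\text{if }\tau\le j.$$
By (4) and Markov's inequality with exponent $2p$,
$$\mathbb E[2^{-p\tau};\tau\le j]\le C\sum_{l\le j}2^{-pl}\sigma_l^{2p}\le C(2^{-j}\sigma_j)^p.$$
This proves the first bound in (5), and the second on the event $\{\tau\le j\}$.

On $\{\tau>j\}$, the $\mu$-barycenters of $B_{(j)}$ and $\hat B_{(j)}$ differ by at most $C\bar r_j\operatorname{diam}B_{(j)}$. Use (4) for this term. For the remaining sampling error, apply Lemma 2(b) on the $\mathcal G_{t|jd}$-measurable event $\{r_j\le1/4\}$. ∎

**Proof of Theorem 1.** Part (a) follows by integrating the $p$-th power of the first bound in (5).

For (b), fix $t$ and index the cells by their depth $k$. The diameters decay geometrically. By the Dini condition, $\mu$ is therefore $\varepsilon(k)$-flat on the doubled cells within the cube, where $\sum_k\varepsilon(k)<\infty$. The first estimate in Lemma 4(a) then shows that both sides of $B_{t|k}$ are comparable to $2^{-k/2}$, uniformly in $t$.

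Let $k_0=2j_0$, with $j_0$ as in Lemma 5, so that we may take $\varepsilon(k)\le\varepsilon_d$ for $k\ge k_0$. Let $u_k\in\mathbb R^4$ list the signed displacements of the faces. Let $\tau$ be the first $k\ge k_0$ with $r(B_{t|k},\hat B_{t|k})>1/4$. This is a stopping time for $(\mathcal G_{t|k})$. For $k_0\le k<\tau$, (2) reads
$$u_{k+1}=P_ku_k+\xi_k+e_k,\qquad|e_k|\le C\varepsilon(k)\bigl(|u_k|+2^{-k/2}|\zeta_{t|k}|\bigr).$$
Here $P_k$ is a deterministic stochastic matrix, and the only nonzero entry of $\xi_k$ is $\hat\ell\zeta_{t|k}$.

Set $\xi_k=e_k=0$ for $k\ge\tau$, and let $\tilde u$ solve the recursion starting from $u_{k_0}$. Then $\tilde u_k=u_k$ for $k\le\tau$. For $k\le\log_2n$, Lemmas 2 and 3 give
$$\|u_{k_0}\|_{L^q}+\|\xi_k\|_{L^q}\le Cn^{-1/2},\qquad|\mathbb E[\xi_k\mid\mathcal G_{t|k}]|\le C2^{k/2}/n.$$
The conditional means sum to $O(n^{-1/2})$.

For martingale differences $X_l$ and $q\ge2$, Burkholder's inequality [14] gives $\|\sum X_l\|_{L^q}\le C_q(\sum\|X_l\|_{L^q}^2)^{1/2}$. Products of the $P_l$ are deterministic and stochastic, so unrolling the recursion yields
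$$\|\tilde u_k\|_{L^q}\le C\sqrt{\log n/n}+C\sum_{k_0\le l<k}\varepsilon(l)\|\tilde u_l\|_{L^q}.$$
By Gronwall's inequality, $\|\tilde u_k\|_{L^q}\le C\sqrt{\log n/n}$. Taking $q=2p$, we get $\mathbb P(\tau=k)\le C(2^k\log n/n)^p$.

Choose $k_1\le\log_2 n$ with $2^{k_1}\asymp n/\log n$. Then
$$\mathbb E|h(t)|^p\le C2^{-pk_1/2}+C\sum_{k\le k_1}2^{-pk/2}\,\mathbb P(\tau=k)\le C(\log n/n)^{p/2}.\qquad∎$$

**Proof of Theorem 2.** Work in $L^2(dt)$. Put $g=Q_\mu-Q_\nu$ and $h=(Q_{\mu_n}-Q_\mu)-(Q_{\nu_n}-Q_\nu)$. Then
$$Z_n=2\langle g,h\rangle+\|h\|^2.$$
Let $g_j=(E_j-E_{j-1})g$, with $E_{-1}=0$. Lemma 5 gives $\|g_j\|\le C2^{-j}$ and $\mathbb E\|h\|^2\le C4^{-J}$. Since $\langle g_j,h\rangle=\langle g_j,E_jh\rangle$, it also gives
$$\mathbb E|\langle g_j,h\rangle|\le C4^{-j}\sigma_j\quad(j\le J),\qquad\mathbb E|\langle g_j,h\rangle|\le C2^{-j-J}\quad(j>J).$$
Summing over $j$ proves the three rates.

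Now let $d\le3$. For every fixed $j$, the same estimates show that
$$\limsup_n\sqrt n\,\mathbb E|Z_n-2\langle E_jg,E_jh\rangle|\le C2^{-j/2}.\tag{6}$$

We claim that $\sqrt n\,E_jh$ is asymptotically centered Gaussian. Fix $w$ with $|w|\le jd$. The faces of $\hat B_w$ are within $O_P(n^{-1/2})$ of those of $B_w$. The functions $1_B$ and $x_i1_B$, with $B$ a box in the cube, form a Donsker class [15]. Asymptotic equicontinuity therefore gives
$$(\mu_n-\mu)(\varphi1_{\hat B_w})=(\mu_n-\mu)(\varphi1_{B_w})+o_P(n^{-1/2})\qquad(\varphi=1\text{ or }x_i).$$
Since $\mu_n(\hat B_w)=\mu(B_w)+O(1/n)$, we obtain
$$\mu(\hat B_w)-\mu(B_w)=-(\mu_n-\mu)(B_w)+o_P(n^{-1/2}).$$

The mass of a box is a $C^1$ function of its face positions, with nonzero partial derivatives. By induction on $|w|$, each face displacement equals $(\mu_n-\mu)(\psi)+o_P(n^{-1/2})$ for a bounded function $\psi$. The case $\varphi=x_i$ gives an expansion of the same form for $\int x\,d\hat\mu_w-\int x\,d\mu_w$. The same holds for $\nu$, and the claim follows from the multivariate central limit theorem.

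Thus $2\sqrt n\langle E_jg,E_jh\rangle$ converges in law to some $N(0,s_j^2)$. By (6), these laws form a Cauchy sequence in the bounded Lipschitz metric, and $\sqrt nZ_n$ converges to their limit. That limit is a centered normal law. ∎

**Proof of Theorem 3.** Take $\varepsilon_d$ from Lemma 4. Fix the sample, and put
$$L_j=\sum_i(\ell^i_j+\hat\ell^i_j),\qquad A_j=\sum_{i<l}(\ell^i_j+\hat\ell^i_j)(\ell^l_j+\hat\ell^l_j).$$
If $B_{(j)}$ and $\hat B_{(j)}$ intersect, the error $e(t)=\|Q_{\mu_n}(t)-Q_\mu(t)\|_1$ is at most $L_j$.

Let $T(t)$ be the first $j$ with $A_j\le\kappa$. By Lemma 1 and Markov's inequality,
$$|\{T\ge j\}|\le C\kappa^{-1}4^{-j}.\tag{7}$$
Fix a small constant $c_0$ depending on $d$. If $S>c_0$, then $\int e\le d\le CS^{2/d}$. Otherwise, let $j_*$ be the largest $j\le J$ with $2^{jd}S\le c_0$. Then
$$4^{-j_*}\le C(S^{2/d}+4^{-J}).$$
By (7), the set $\{T>j_*\}$ contributes at most $C\kappa^{-1}4^{-j_*}$ to $\int e$.

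Suppose that $T=j\le j_*$. The two cells intersect by Lemma 3, so their hull satisfies the hypothesis of the theorem. Change each coordinate by the distribution function of the corresponding factor of $\pi$. These factors are atomless. The change therefore preserves the masses of boxes and makes $\mu$ $\varepsilon_d$-flat on the hull. In the new coordinates, Lemma 3 and (1) give $r_j\le C2^{jd}S$.

Let $m_j$ be the largest $m$ with $\beta^m2^{jd}S\le c_0$. It does not depend on $t$, and $2^{-m_j}\le C(2^{jd}S)^\gamma$. Choose $c_0$ so that $\beta^{m_j}r_j\le1/8$. By (3), the cells intersect at every round $l\in[j,j+m_j]$ with $R_l\le1/8$. Consequently,
$$e(t)\le L_{j+m_j}+L_J+8\sum_{l<J}L_lR_{l+1}.\tag{8}$$

For the first term, Lemma 1 and (7) give
$$\sum_{j\le j_*}\int_{\{T=j\}}L_{j+m_j}\le2d\sum_{j\le j_*}2^{-m_j}|\{T=j\}|\le C\kappa^{-1}\sum_{j\le j_*}4^{-j}(2^{jd}S)^\gamma\le C\kappa^{-1}4^{-j_*}.$$
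The last step uses $\gamma d>2$. The second term of (8) has integral $2d\,2^{-J}$.

For the third term, we claim that
$$\mathbb E\int L_l\,|\zeta_{t|k}|\,dt\le C2^{-l}n_k^{-1/2}\qquad(k\le\log_2n).$$
If $k\ge ld$, then $L_l$ is $\mathcal G_{t|k}$-measurable and Lemma 2(a) applies. If $k<ld$, first average over the digits of $t$ after the $k$-th. This replaces each side by the side at depth $k$ times a power of two determined by $t|k$. The result is $\mathcal G_{t|k}$-measurable, and Lemma 2(a) applies again.

Since $\beta<2^{d/2}$ and $d\ge3$, the third term of (8) has expected integral at most
$$C\sum_{l<J}2^{-l}2^{ld/2}n^{-1/2}\le Cn^{-1/d}.$$
Finally, $\mathbb ES^{2/d}\le Cn^{-1/d}$ by Lemma 2(c). ∎

**Proof of Corollary 3.1.** (a) Let $y$ be a corner of a box with sides $\ell^i$. On this box, $V$ differs from the additive function
$$V(y)+\sum_i\bigl[V(y_1,\dots,x_i,\dots,y_d)-V(y)\bigr]$$
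by at most $L\sum_{i<l}\ell^i\ell^l$. So Theorem 3 applies with $\kappa=c_d/(1+L)$.

(b) Take $\rho=(C\log n)^{1/b}$, with $C$ so large that all $2n$ points lie in $[-\rho,\rho]^d$ with probability $1-O(n^{-2})$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(1/n)$.

On the good event, the points are independent samples from $\mu$ conditioned on this cube. After rescaling to the unit cube, part (a) applies with $L=O(\rho^{2+a})$. Use the triangle inequality and scale back by $2\rho$. ∎

**Proof of Theorem 4.** For almost every $t$, the point $Q_\mu(t)$ is interior to the cube, and the density is positive and continuous there. Also $M(t)=\sup_j2^j\operatorname{diam}B_{(j)}$ is finite for almost every $t$, because the martingales in Lemma 1 are nonnegative.

Fix such a $t$. Choose $j_0$ so that $\mu$ is $\varepsilon_d$-flat on the double $B'$ of $B_{(j_0)}$. When $S$ is small, Lemma 3 and (1) give
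$$r(B_{(j_0)},\hat B_{(j_0)}\cap B')\le C(t)S\le1/4.$$
In that case $\hat B_{(j_0)}\subset B'$, so (3) applies from round $j_0$.

By (4), for fixed $m$ and large $n$, we have $r_{J-m}\le1/4$ with probability at least $1-C(t)2^{-md/2}$. On this event the error at $t$ is at most $2M(t)2^{m-J}$. Thus $n^{1/d}|Q_{\mu_n}(t)-Q_\mu(t)|$ is bounded in probability for almost every $t$. The reverse Fatou lemma in $n$ and dominated convergence in $A$ finish the proof. ∎

### A.3 The proofs related to the worst case

**Proof of Theorem 5.** *Upper bound.* Let $j$ be the largest integer with $2^{jd}\le n$ and $S<2^{-jd}$, taking $j=0$ if $S\ge1$. By Lemma 3, corresponding cells of depth $jd$ intersect. Lemma 1 gives
$$\mathrm{AHCP}_p^p(\mu_n,\mu)\le\mathrm{AHCP}_1(\mu_n,\mu)\le2d\,2^{-j}\le4d\max(S,1/n)^{1/d}.$$
Now apply Lemma 2(c).

*Lower bound.* Let $N=2^{md}$ and $a=2^{-m}$. Let $K_1,\dots,K_N$ be the cubes of side $a$ in Hilbert order. For $0<k<N$, call $\{t:|t-k/N|\le1/(4N)\}$ the *window* at $k/N$. Define a piecewise linear map $\chi:[0,1]\to[0,1]^d$, not necessarily continuous, as follows.

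- On the window at $k/N$, it crosses the center of the common facet of $K_k$ and $K_{k+1}$ at time $k/N$. Its normal coordinate runs from $a/4$ before the facet to $a/4$ beyond it. Its other coordinates vary by less than $a/8$.
- On the rest of $[(k-1)/N,k/N]$, it stays within $a/8$ of the center of $K_k$.

Choose every coordinate nonconstant on every piece. Then $\mu=\chi_\#\mathrm{Leb}$ belongs to $\mathcal A$.

Let $|w|<md$, and enlarge $I_w$ by $1/(4N)$ on each side within $[0,1]$. Measure coordinate $i(w)$ from the common facet of $H(I_{w0})$ and $H(I_{w1})$, oriented toward the latter. On the enlarged interval, this coordinate of $\chi$ is below $-a/4$ before the middle window. It increases across that window, and it is above $a/4$ afterward.

Write the sample as $\chi(U_1),\dots,\chi(U_n)$, and let $F_n$ be the empirical distribution function of the uniform variables $U_k$. Let $\mathcal E$ be the event $\sup_t|F_n(t)-t|<1/(4N)$. On $\mathcal E$, each quantile $F_n^{-1}(k/N)$ lies in its window. By the previous paragraph and induction, for $|w|\le md$ the measure $\hat\mu_w$ is the image of Lebesgue measure on $I_w$ under $\chi\circ F_n^{-1}$. Likewise, $\mu_w$ is its image under $\chi$.

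At least $N/2$ windows are centered in $[1/4,3/4]$. So some grid hyperplane $\{x_i=y\}$ is crossed at a set $\Theta$ of at least $aN/(2d)$ such times.

Let $s\in\Theta$. On $\mathcal E$, one of the two empirical cells adjacent to time $s$ has mass $|F_n(s)-s|$ on the side of this hyperplane opposite to its population cell. These masses are disjoint for different $s$.

Now apply the strictly increasing map $x_i\mapsto(x_i+1_{\{x_i>y\}})/2$. It commutes with the splitting of the measures and opens a gap of width $1/2$. The resulting measure $\mu'\in\mathcal A$ satisfies
$$\mathbb E\,\mathrm{AHCP}_p^p(\mu'_n,\mu')\ge2^{-p}\sum_{s\in\Theta}\mathbb E\bigl[|F_n(s)-s|;\mathcal E\bigr].$$

For $s\in[1/4,3/4]$ we have $\mathbb E|F_n(s)-s|\ge cn^{-1/2}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\mathcal E^c)\le2e^{-n/(8N^2)}$. By the Cauchy–Schwarz inequality, each summand is at least $cn^{-1/2}/2$ when $N\le c'\sqrt n$, for a small constant $c'$.

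Take the largest such $m$. The sum is then at least $c_d\,aN/\sqrt n\ge c_d'\,n^{-1/(2d)}$. ∎

**Proof of Theorem 6.** We surround the cuts by thin walls of low density. Each cut has one gate, placed where the Hilbert curve crosses it.

*Step 1: the density.* Let $b=2^m\ge4d$ and $0<\eta<1$, both to be chosen. A cube of *generation* $g$ is a set $H(I_w)$ with $|w|=gmd$. Its *children* are its subcubes of generation $g+1$. *Grid* $g$ consists of the hyperplanes $x_i\in b^{-g}\mathbb Z$.

The unit cube is *active*. In generation $1$, only the cube whose time interval starts at $1/2$ is active. In later generations, a cube is active if it lies in the interior of an active parent. Put
$$\theta_g=b^{-g-2}/8,\qquad\alpha_g=(b^{-g-1}/2)^{d-1}.$$

Let $K$ be active of generation $g-1$. Its *walls*, of generation $g$, consist of the points of $K$ within $\theta_g$ of a hyperplane of grid $g$ that crosses the interior of $K$.

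At each time separating two children of $K$, two consecutive cubes of generation $g+1$ share a facet, by (H2). The *gate* at that time, of generation $g$, is the box centered on this facet with half-thickness $\theta_g$ and other sides $b^{-g-1}/2$. It lies in the walls and has cross-section $\alpha_g$. Two separation properties follow directly.

- **(G1)** A gate of generation $g$ is more than $\theta_{g-1}$ away from every hyperplane of grid $g+1$ other than its own.
- **(G2)** An active cube of generation $g\ge2$ is at least $b^{-g}$ away from grid $g-1$.

Set $f=1$ on the gates and $f=\eta$ on the rest of the walls. The inactive children of active cubes tile $[0,1]^d$ up to a null set. By (G2), such a child of generation $g$ overlaps only walls of generations $g-1$ and $g$. These fill at most a fraction $d/(4b)$ of it. On the remainder of the child, let $f$ be the constant in $[1,2]$ that makes its average over the child equal to $1$.

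Then $\eta\le f\le2$, and $f$ is continuous almost everywhere. Every child of an active cube has mass equal to its volume. Hence $B_w=H(I_w)$ for all words between an active cube and its children.

*Step 2: mass balance.* Call the cuts that divide $K$ into its children *cuts of generation $g$*. The cut of $w$ carries the gate at the midpoint $s$ of $I_w$. Let $u$ be the displacement of the empirical cut, counted positive toward $B_{w1}$. Its *flux* is $\phi(s)=\alpha_gu$. A face of a cell has the flux of the cut on which it lies. Faces of the unit cube have flux zero, and $\phi(0)=\phi(1)=0$.

Let $B_v$ be a cell between $K$ and its children, inclusive, with $I_v=[s,s']$. Each of its faces lies on a cut of generation $g-1$ or $g$, or on the boundary of the unit cube. Form a box $B$ by moving each face on a cut of generation $g'$ by at most $\theta_{g'}$. Then $B\triangle B_v$ lies in the walls. It meets only the gates at times $s$ and $s'$, for the following reasons.

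- By (G1), a gate of generation $g-1$ or $g$ can meet it only if the gate is centered on a face of $B_v$ and is more than $\theta_{g-1}$ away from the other faces. The gate then joins two consecutive cubes, exactly one of which is in $B_v$. So its time is $s$ or $s'$.
- A gate of generation $g+1$ is more than $\theta_g$ from grid $g$, by (G1). If $g\ge2$, it is also more than $\theta_{g-1}$ from grid $g-1$, by (G2).
- Gates of all other generations are excluded by (G2).

Therefore $\mu(B)-\mu(B_v)=(1-\eta)(\phi(s')-\phi(s))+\eta(|B|-|B_v|)$, with the fluxes computed from $B$. If $\Phi$ bounds the absolute fluxes of all faces of $B$, this gives
$$|\mu(B)-\mu(B_v)-\phi(s')+\phi(s)|\le C_b\eta\Phi,\tag{9}$$
where $C_b$ depends only on $b$ and $d$. We require $md\,C_b\eta\le1/8$.

*Step 3: one generation.* Consider the cut of $w$, of generation $g$, where $I_w$ starts at $s$ and has midpoint $s'$. Suppose that the faces of $\hat B_w$ have absolute fluxes at most $\Phi$, and that $\Phi+D_{|w|+1}\le\alpha_g\theta_g/2$.

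Cut $\hat B_w$ at the trial displacements $\pm\theta_g$. By (9), the mass of the first half differs from $\mu(B_{w0})$ by more than $D_{|w|+1}$, with the corresponding sign. Mass is monotone in the displacement, so the true displacement lies in $[-\theta_g,\theta_g]$. Applying (9) to $\hat B_{w0}$ now gives
$$|\phi(s')-\phi(s)|\le2D_{|w|+1}+2C_b\eta\Phi.$$

We iterate this over the $md$ depths inside $K$. Put $S_g=\sum_{(g-1)md<k\le gmd}D_k$. Let $\phi_K$ be the flux at the starting time of $K$, and let $\Phi_K$ be the largest absolute flux of its faces. If $8(\Phi_K+S_g)\le\alpha_g\theta_g$, then every cut of generation $g$ in $K$ satisfies
$$|\phi-\phi_K|\le3S_g+3md\,C_b\eta\,\Phi_K.\tag{10}$$

*Step 4: the first error persists.* The variable $D_1$ is the absolute error of a uniform sample median. By its central limit theorem and Lemma 2(c), there are $c_1,C_1>0$, depending only on $d$, such that for large $n$
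$$D_1\ge c_1n^{-1/2}\quad\text{and}\quad S\le C_1n^{-1/2}$$
with probability at least $0.8$.

Lemma 2(c) also gives $\mathbb ES_g\le Cb^{-(g-1)d/4}n^{-1/2}$. For $b$ large enough, with probability at least $0.9$,
$$S_g\le\tfrac16c_12^{-g}n^{-1/2}\quad\text{for all }g\ge2\text{ with }gmd\le\log_2n.$$
Work on the intersection of these events. Put $A=\max(3,6C_1/c_1)$, and choose $\eta$ so that $3md\,C_b\eta A\le1/4$.

Let $G$ be the largest integer with $(2b^d)^G\le c_b\sqrt n$, for a sufficiently small $c_b>0$. We claim that every active cube $K$ of generation $1\le g\le G$ satisfies
$$c_12^{-g}\le\sqrt n\,|\phi_K|\le3C_12^g,\qquad\Phi_K\le A|\phi_K|.\tag{11}$$
Since $\alpha_g\theta_g$ is a constant multiple of $b^{-gd}$, the choice of $G$ ensures the condition for (10) at each step of the induction.

For $g=1$, (10) bounds all fluxes by $3S$, and (9) gives $|\phi(1/2)|\ge D_1/2$. This proves (11) for $g=1$.

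Suppose that (11) holds for $K$. Then (10) shows that every cut of the next generation in $K$ has flux between $\phi_K/2$ and $3\phi_K/2$. All faces of an active child lie on such cuts, and by (H2) so do its entry and exit gates. This proves (11) for the child.

Now let $K$ be active of generation $G\ge2$. Its entry and exit fluxes have the same sign and absolute value at least $c_12^{-G}n^{-1/2}$. One of these two faces has therefore moved inward, by $u=|\phi|/\alpha_G$.

The part of the gate inside $K$ and within $u/2$ of that face has mass $|\phi|/2$. It is at distance at least $u/2$ from the empirical cell. By Proposition 1, the time interval of $K$ contributes at least $\phi^2/(4\alpha_G)$ to $\mathrm{AHCP}_1(\mu_n,\mu)$.

There are $(b-2)^{d(G-1)}$ such cubes, and $n\asymp(2b^d)^{2G}$. Hence, with constants depending on $b$ and $d$,
$$\mathrm{AHCP}_1(\mu_n,\mu)\ge c\,(b/2)^{dG}\,4^{-G}n^{-1}\,b^{(d-1)G}\ge c'\,b^{-G}2^{-(d+4)G}\ge c''\,n^{-\frac1{2d}\left(1+\frac{d+4}m\right)}.$$
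It remains to take $m$ so large that $(d+4)/(2dm)<\delta$. ∎
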